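# HOW FAR SCENARIO SELECTION CAN IMPROVE THE PENALTY METHOD FOR STOCHASTIC MULTIOBJECTIVE BILEVEL PROGRAMS WITH A SMOOTH CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the sample average penalty method of Luo and Lin when its $N$ scenarios may be chosen instead of drawn at random. The program has $n$ upper-level variables, $q$ convex lower-level objectives and $m\ge q$ lower-level variables. The constraint sets are compact and convex, the lower-level set has nonempty interior, and the data have uniformly bounded derivatives up to order two. Let $d=n+q-1\ge2$ and $D=n+m$. With weighted scenarios, the best worst-case decay of the lower-level regularized gap at the computed solutions is $N^{-1-2/d}$, up to logarithms. With equal weights we attain $N^{-1-2/(d+2-2d/D)}$ up to logarithms, and we prove that this exponent is optimal when $D\ge2d$. The lower bounds hold for every choice of scenarios, every penalty factor and every solution of the penalized problem. For equal weights, we also show that no fixed order of smoothness improves the limiting exponent $1+2/(d+2)$ as $m\to\infty$.

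**Key words:** *stochastic multiobjective bilevel program, scenario selection, regularized gap function, discrepancy, lower bound*

**Mathematics Subject Classification:** *90C15, 90C29, 90C33*

## 1 Introduction

Bilevel programs in which the follower has several objectives were treated by a penalty approach in [4]. Luo and Lin [15] studied the stochastic multiobjective bilevel program (SMBLP)

$$\min\ \mathbf E[F(x,y,\xi)]\quad\text{s.t.}\quad x\in X,\ y\in S(x),\tag{1.1}$$

in which $S(x)$ is the set of weak Pareto optimal solutions of

$$\min_y\ \mathbf E[f(x,y,\xi)]\quad\text{s.t.}\quad y\in Y.\tag{1.2}$$

Here $X\subseteq R^n$, the set $Y\subseteq R^m$ is convex, and $\xi$ has law $P$ on a measurable space $\Xi$. The maps $F$ and $f$ are measurable in $\xi$ and have $p$ and $q$ components, and each $f_j$ is convex in $y$.

The method of [15] expresses the constraint $y\in S(x)$ by a regularized gap function, penalizes its square, and replaces the expectations by averages over $N$ independent samples. Its convergence theorem gives no rate. Even in a quadratic example, independent sampling leaves an expected gap of order at least $N^{-1}$ (Remark 4.6). Every evaluation of the penalized objective runs through all $N$ scenarios, so we ask how much smaller the gap can be when the scenarios are chosen as well as possible.

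Three lines of earlier work bear on this question. The first concerns the model. Bonnel and Collonge [3] proved consistency of sample average approximation (SAA) for optimization over a Pareto set. Giovannelli et al. [8] developed stochastic gradient methods for multiobjective lower levels, and Bolte et al. [2] described the worst-case geometry of smooth bilevel programs. These works do not optimize the scenarios.

The second is scenario generation. Rates obtained from probability metrics [6] or quasi-Monte Carlo methods [10] depend on the dimension of $\xi$ or on regularity in $\xi$, and we assume neither. Problem-based selection has been studied for two-stage programs [1, 11].

The third is discrepancy theory, which improves on random sampling uniformly over a class of functions; see Matoušek [17], Siegel [19], and Karnin and Liberty [13]. Applied directly to the lower-level gradients, which are Lipschitz in $n+m$ variables, this technique gives the gap $N^{-1-2/(n+m)}$ up to logarithms. That gain disappears as $m$ grows.

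We show that convexity of the lower level prevents the gain from disappearing, and we determine its size. Throughout, we assume

$$m\ge q,\qquad d:=n+q-1\ge2,$$

and we put $D:=n+m$ and

$$\gamma_w:=1+\frac2d,\qquad \gamma_e:=1+\frac{2}{d+2-2d/D}.\tag{1.3}$$

Suppose that $X$ and $Y$ are compact and convex, $Y$ has nonempty interior, and the data have uniformly bounded derivatives up to order two. Our results are as follows.

1. Suitable scenarios keep the method convergent and give a gap $O(N^{-\gamma}\log^9N)$. Here $\gamma=\gamma_w$ if weights may be chosen, and $\gamma=\gamma_e$ for the equal weights used in [15] (Theorem 3.8).
2. The exponent $\gamma_w$ is optimal in the worst case. So is $\gamma_e$ when $D\ge2d$, that is, when $m\ge n+2q-2$ (Theorem 4.3).
3. For equal weights and any fixed order of smoothness, the best worst-case exponent tends to $1+2/(d+2)$ as $m\to\infty$ (Theorems 3.8 and 4.4).

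For example, if $n=1$, $q=2$ and $m\ge3$, the optimal exponents are $2$ with weights and $\frac32+\frac1{2m}$ with equal weights.

The selected scenarios depend on the program and on $P$. The results therefore concern the size of the problem to be solved, not the number of observations needed to learn $P$. The constants may depend on $m$, and the programs giving the lower bounds depend on $N$.

Section 2 states the method for arbitrary scenarios. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 lists the cases left open.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\mathbf e_m$ for the last unit vector of $R^m$. For a probability measure $Q$, the norm of $L^2(Q)$ is $\|\cdot\|_Q$. Positive constants $c,C$ may change from line to line. They depend only on the dimensions, on $X$ and $Y$, and on the parameters $\alpha,K,K_0,\sigma$ introduced below.

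## 2 Scenario-Based Penalty Approximation Method

Let $\Lambda$ be the unit simplex in $R^q$ and let $Z:=X\times Y\times\Lambda$. For $z=(x,y,\lambda)\in Z$, set

$$\ell(z,\xi):=\sum_{j=1}^q\lambda_jf_j(x,y,\xi),\qquad g(z,\xi):=\nabla_y\ell(z,\xi).$$

For a probability measure $Q$ on $\Xi$, we write $F_Q,\ell_Q,g_Q$ for the integrals of $F,\ell,g$ with respect to $Q$. Fix $\alpha>0$. The regularized gap function [7] is

$$h_Q(z):=\max_{y'\in Y}\Big\{g_Q(z)^T(y-y')-\frac\alpha2\|y-y'\|^2\Big\}.\tag{2.1}$$

It is nonnegative, and it vanishes exactly when $y$ minimizes $\ell_Q(x,\cdot,\lambda)$ over $Y$. By [15, Theorem 2.1], the weak Pareto optimal solutions of (1.1)–(1.2) are the $(x,y)$-parts of those of

$$\min\ F_P(x,y)\quad\text{s.t.}\quad h_P(z)=0,\ z\in Z.\tag{2.2}$$

**Definition 2.1.** A *weighted rule of size $N$* is a probability measure $Q=\sum_{i=1}^NQ_i\delta_{\xi^i}$ with $\xi^i\in\Xi$ and $Q_i\ge0$. It is an *equal-weight rule* if every $Q_i$ equals $1/N$. Repeated scenarios are allowed.

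A rule $Q$ and a penalty factor $\rho>0$ define the approximation problem

$$\min\ F_Q(x,y)+\rho\,h_Q(z)^2\,\mathbf 1\quad\text{s.t.}\quad z\in Z.\tag{2.3}$$

Let $\mathcal O(Q,\rho)$ be its set of weak Pareto optimal solutions. When $Q$ is the empirical measure of an independent sample, (2.3) is problem (2.12) of [15]. We study the true gap $h_P(z)$ at points $z\in\mathcal O(Q,\rho)$.

From now on, $\gamma$ means $\gamma_w$ for weighted rules and $\gamma_e$ for equal-weight rules. With $\theta:=(1+2/d-2/D)^{-1}\in(0,1)$, we have

$$\frac{\gamma_e}2=\frac12+\frac\theta d=1-\theta\Big(\frac12-\frac1D\Big),\qquad 1<\gamma_e<\gamma_w\le2.\tag{2.4}$$

## 3 Convergence Analysis for Selected Scenarios

This section constructs rules that attain the exponents (1.3). We use two assumptions.

**(H1)** $X$ and $Y$ are nonempty, compact and convex, and $\mathrm{int}(Y)\ne\emptyset$.

**(H2)** For every $\xi$, the components of $F(\cdot,\cdot,\xi)$ and $f(\cdot,\cdot,\xi)$ are twice continuously differentiable near $X\times Y$. On $X\times Y$, they and their partial derivatives of order at most two are bounded in absolute value by a constant $K$. Each $f_j(x,\cdot,\xi)$ is convex on $Y$.

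**Remark 3.1.** Compared with (A1)–(A2) of [15], we drop the Hölder condition on the Hessians and replace the square-integrable bound by a constant. For equal weights, a second-moment bound alone does not suffice; see Remark 4.6. For weighted rules, an integrable bound $K(\xi)\ge1$ suffices if the weights need not sum to one. To see this, apply the results below to the data $\bar KF/K(\xi)$ and $\bar Kf/K(\xi)$ under the law $K(\xi)P(d\xi)/\bar K$, where $\bar K=\mathbf E[K(\xi)]$.

We need two further measures of lower-level optimality:

$$G_Q(z):=\max_{y'\in Y}g_Q(z)^T(y-y'),\qquad \Delta_Q(z):=\ell_Q(z)-\min_{y'\in Y}\ell_Q(x,y',\lambda).$$

**Lemma 3.2.** *Let* (H1)–(H2) *hold. For all probability measures $Q,Q'$ and all $z\in Z$,*

$$\big|\sqrt{h_Q(z)}-\sqrt{h_{Q'}(z)}\big|\le\sqrt{2/\alpha}\,\|g_Q(z)-g_{Q'}(z)\|,\tag{3.1}$$

$$\Delta_Q(z)\le G_Q(z)\le C\sqrt{h_Q(z)}.\tag{3.2}$$

*Proof.* We omit the argument $z$. The function maximized in (2.1) is $\alpha$-strongly concave and vanishes at $y$. Its maximizer $y'$ therefore satisfies $h_Q\ge\frac\alpha2\|y-y'\|^2$. Using $y'$ in the definition of $h_{Q'}$ gives

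$$h_Q-h_{Q'}\le\|g_Q-g_{Q'}\|\sqrt{2h_Q/\alpha}.$$

If $h_Q>h_{Q'}$, division by $\sqrt{h_Q}+\sqrt{h_{Q'}}$ yields (3.1). The other case is symmetric.

Convexity gives $\Delta_Q\le G_Q$. Let $y'$ attain $G_Q$, and choose a constant $B\ge\alpha\,\mathrm{diam}(Y)^2$ that bounds $G_Q$. Testing (2.1) at $y+(G_Q/B)(y'-y)\in Y$ gives $h_Q\ge G_Q^2/(2B)$. □

The next lemma is a version, for bounded domains, of an inequality familiar from variance reduction [12].

**Lemma 3.3.** *Let* (H1)–(H2) *hold, let $z=(x,y,\lambda)\in Z$, and let $y^*$ minimize $\ell_Q(x,\cdot,\lambda)$ over $Y$. For $0<\tau\le\frac12$,*

$$\|g(z,\cdot)-g(x,y^*,\lambda,\cdot)\|_Q\le C\Big(\sqrt{\Delta_Q(z)\log(1/\tau)}+\tau\Big).$$

*Proof.* Fix $\xi$, and put $a=y-y^*$ and $H(s)=\nabla_y^2\ell(x,y^*+sa,\lambda,\xi)$. Since $Y$ has nonempty interior, $0\preceq H(s)\preceq CI$. Hence $\|H(s)a\|^2\le Ca^TH(s)a$. Let

$$b(\xi):=\int_0^1(1-s)\,a^TH(s)a\,ds.$$

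We apply the Cauchy–Schwarz inequality on $[0,1-\tau]$ and the uniform bound on $[1-\tau,1]$ to obtain

$$\|g(z,\xi)-g(x,y^*,\lambda,\xi)\|\le\int_0^1\|H(s)a\|\,ds\le C\sqrt{b(\xi)\log(1/\tau)}+C\tau.$$

By Taylor's formula and the optimality of $y^*$,

$$\int b\,dQ=\Delta_Q(z)-g_Q(x,y^*,\lambda)^Ta\le\Delta_Q(z).$$

Taking $L^2(Q)$-norms completes the proof. □

The follower's response may be multivalued and may move arbitrarily fast with $(x,\lambda)$. Nevertheless, the random gradients along it can be covered, up to a logarithm, like a set of dimension $d$. The proof uses Minty's parametrization [18] in the manner of Dudley's approximation of convex bodies [5]. It relies on $Y$ being independent of $x$.

**Lemma 3.4.** *Let* (H1)–(H2) *hold. For every $Q$ and every integer $k\ge1$, there is a set $A\subseteq X\times Y$ of at most $k$ points with the following property. For every $z=(x,y,\lambda)\in Z$, some $(x',y')\in A$ satisfies*

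$$\|g(z,\cdot)-g(x',y',\lambda,\cdot)\|_Q\le C\sqrt{\log(2k)}\,\Big(k^{-1/d}+\sqrt{\Delta_Q(z)}\Big).$$

*Proof.* Write $u=(x,\lambda_1,\dots,\lambda_{q-1})$, which ranges over a compact convex subset of $R^d$. Regard $\ell_Q$ and $\Delta_Q$ as functions of $(u,y)$. Choose a constant $B>0$ that bounds the operator norm of $\nabla_u^2\ell_Q$, and define

$$\Phi(u,y):=2Bu-\nabla_u\ell_Q(u,y)\in R^d.$$

Suppose that $\Delta_Q(u,y^*)=\Delta_Q(u',y')=0$. Two Taylor expansions in $u$ give

$$\begin{aligned}\Delta_Q(u,y')+\Delta_Q(u',y^*)&=[\ell_Q(u,y')-\ell_Q(u',y')]+[\ell_Q(u',y^*)-\ell_Q(u,y^*)]\\&\le\big(\nabla_u\ell_Q(u',y')-\nabla_u\ell_Q(u,y^*)\big)^T(u-u')+B\|u-u'\|^2\\&=\big(\Phi(u,y^*)-\Phi(u',y')\big)^T(u-u')-B\|u-u'\|^2.\end{aligned}$$

Both terms on the left are nonnegative. With $\delta:=\|\Phi(u,y^*)-\Phi(u',y')\|$, it follows that

$$\|u-u'\|\le\delta/B,\qquad\Delta_Q(u,y')\le\delta^2/B.\tag{3.3}$$

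The range of $\Phi$ lies in a cube of side $C$. Divide this cube into $\lfloor k^{1/d}\rfloor^d$ equal subcubes. For each subcube meeting $\Phi(\{\Delta_Q=0\})$, select one zero $(u',y')$ of $\Delta_Q$ that is mapped into it. Let $A$ consist of the corresponding points $(x',y')$.

Given $z=(u,y)$, choose $y^*$ with $\Delta_Q(u,y^*)=0$, and let $(u',y')$ be the point selected for a subcube containing $\Phi(u,y^*)$. By (3.3),

$$\|x-x'\|\le Ck^{-1/d},\qquad \Delta_Q(u,y')\le Ck^{-2/d}.$$

Keeping $\lambda$ fixed, pass from $(x,y)$ to $(x,y^*)$, then to $(x,y')$, and then to $(x',y')$. Lemma 3.3 with $\tau=1/(2k)$ bounds the first two changes of $g$, and Lipschitz continuity bounds the third. □

We quote the partial coloring theorem of Lovett and Meka [14, Theorem 4 of the arXiv version]. It is stated there with $|\chi_i|\ge1-\delta$ for small $\delta>0$, and the form below follows by compactness.

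**Lemma 3.5.** *Let $v_1,\dots,v_J\in R^s$ and $\chi^0\in[-1,1]^s$. Let $c_1,\dots,c_J\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le s/16$. Then some $\chi\in[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$ and satisfies $|v_j^T(\chi-\chi^0)|\le c_j\|v_j\|$ for all $j$.*

We thin a rule by partial coloring, as in [17, 19]. For equal weights, we use the points of Lemma 3.4 while many scenarios remain undecided, and a uniform net afterwards. The point at which we switch determines $\gamma_e$.

**Lemma 3.6.** *Let* (H1)–(H2) *hold and let $M\ge128mq$. Suppose that $Q$ is either*

(a) *a weighted rule of size $M$, or*

(b) *an equal-weight rule of even size $M$.*

*Then there is a rule $Q'$ of the same type, of size at most $7M/8$ in case* (a) *and of size $M/2$ in case* (b)*, such that on $Z$*

$$\|g_{Q'}-g_Q\|\le C\log^2M\,\Big(M^{-\gamma/2}+\sqrt{\Delta_Q/M}\Big),\qquad\|F_{Q'}-F_Q\|\le\frac{C\log^2M}{\sqrt M}.\tag{3.4}$$

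*Proof.* The functions $g_Q,g_{Q'},F_Q,F_{Q'},\Delta_Q$ are $C$-Lipschitz, and $\gamma\le2$. It therefore suffices to prove (3.4) on a $1/M$-net $Z_M\subseteq Z$ with at most $(CM)^{D+q}$ points.

We first describe one coloring step. Let $I\subseteq\{1,\dots,M\}$ have $s\ge64mq$ elements, suppose that $Q_i\le2/M$ on $I$, and let $\chi^0\in[-1,1]^I$. Put $k=\lfloor s/(64mq)\rfloor$. Take a set $A\subseteq X\times Y$ of at most $k$ points, assign a point $a(z)\in A$ to each $z\in Z_M$, and set

$$r(z,\xi):=g(z,\xi)-g(a(z),\lambda,\xi).$$

Apply Lemma 3.5 to the following vectors in $R^I$.

- Give threshold $0$ to $(Q_i)_i$ and to the components of $(Q_i\nabla_yf_j(a,\xi^i))_i$, for $a\in A$ and $1\le j\le q$. There are at most $1+mqk\le s/32$ such vectors.
- Give threshold $C\sqrt{\log M}$ to the components of $(Q_ir(z,\xi^i))_i$ and $(Q_iF(x,y,\xi^i))_i$, for $z\in Z_M$. For a suitable $C$, these contribute at most $1\le s/32$ to the sum in Lemma 3.5.

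The resulting $\chi$ satisfies $\sum_IQ_i(\chi_i-\chi_i^0)=0$. Since $g$ is linear in $\lambda$, the zero thresholds cancel the terms $g(a(z),\lambda,\xi^i)$. Hence, on $Z_M$,

$$E(z):=\Big\|\sum_{i\in I}Q_i(\chi_i-\chi_i^0)g(z,\xi^i)\Big\|\le C\sqrt{\log M}\,\Big(\sum_{i\in I}Q_i^2\|r(z,\xi^i)\|^2\Big)^{1/2}.$$

The corresponding sum for $F$ has norm at most $C\sqrt{(\log M)/M}$. If $A$ is taken from Lemma 3.4, then $Q_i^2\le2Q_i/M$ gives

$$E(z)\le C(\log M)\,M^{-1/2}\Big(s^{-1/d}+\sqrt{\Delta_Q(z)}\Big).\tag{3.5}$$

If $A$ is instead a $Ck^{-1/D}$-net of $X\times Y$, then $\|r\|\le Cs^{-1/D}$, and so

$$E(z)\le C\sqrt{\log M}\,M^{-1}s^{1/2-1/D}.\tag{3.6}$$

(a) Let $I$ index the $\lceil M/2\rceil$ smallest weights, all of which are at most $2/M$. Perform one step from $\chi^0=0$, using (3.5). After replacing $\chi$ by $-\chi$ if necessary, at least $M/8$ coordinates equal $-1$. Replace $Q_i$ by $Q_i(1+\chi_i)$ for $i\in I$. The resulting probability measure has the required size and satisfies (3.4).

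(b) Start from $\chi=0\in R^M$. Repeat the step on $I=\{i:|\chi_i|<1\}$ until $|I|<64mq$. Each step at least halves $|I|$, so there are $O(\log M)$ steps. Use (3.5) when $s\ge M^\theta$ and (3.6) otherwise. By (2.4), every step has

$$E(z)\le C\log M\,\Big(M^{-\gamma_e/2}+\sqrt{\Delta_Q(z)/M}\Big).$$

At the end, the numbers $(1+\chi_i)/2$ sum to the integer $M/2$. We can therefore round the remaining coordinates of $\chi$ to $\pm1$ while keeping $\sum_i\chi_i=0$. This adds an error of at most $C/M$. The rule $Q'=M^{-1}\sum_i(1+\chi_i)\delta_{\xi^i}$ has the required properties. □

**Theorem 3.7.** *Let* (H1)–(H2) *hold. For either type of rule and every $N\ge128mq$, there is a rule $Q^N$ of size $N$ such that on $Z$*

$$h_{Q^N}\le2h_P+\varepsilon_N,\qquad h_P\le2h_{Q^N}+\varepsilon_N,\qquad\|F_{Q^N}-F_P\|\le\frac{C\log^2N}{\sqrt N},\tag{3.7}$$

*where $\varepsilon_N=CN^{-\gamma}\log^8N$.*

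*Proof.* The functions $g(\cdot,\xi)$ and $F(\cdot,\cdot,\xi)$ are uniformly bounded and uniformly Lipschitz on compact sets, so the strong law of large numbers holds uniformly. Hence, for some $J$, there is an equal-weight rule of size $2^JN$ that approximates $g_P$ and $F_P$ uniformly within $1/N$.

Apply Lemma 3.6 repeatedly until the size is at most $N$, and call the result $Q^N$. Counted backwards with $j=0,1,\dots$, the sizes $M$ at which the lemma is used satisfy $M\ge(8/7)^jN$. Summing the errors in $F$ gives the last inequality in (3.7).

Consider a step from $Q$, of size $M$, to $Q'$. Put $\eta_M=\frac1{128}(N/M)^{1/2}$. By (3.1), (3.2), (3.4) and Young's inequality,

$$\big|\sqrt{h_{Q'}}-\sqrt{h_Q}\big|\le C\log^2M\,\big(M^{-\gamma/2}+M^{-1/2}h_Q^{1/4}\big)\le\eta_M\sqrt{h_Q}+b_M,$$

where

$$b_M=C\log^4M\,\big(M^{-\gamma/2}+(MN)^{-1/2}\big)\le C(N/M)^{1/4}N^{-\gamma/2}\log^4N.$$

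The last estimate uses $M\ge N$ and $1\le\gamma\le2$. Over all steps, $\sum\eta_M\le\frac18$ and $\sum b_M\le CN^{-\gamma/2}\log^4N$. Iterating, and using (3.1) for the initial rule, we obtain

$$\tfrac78\sqrt{h_P}-CN^{-\gamma/2}\log^4N\le\sqrt{h_{Q^N}}\le e^{1/8}\sqrt{h_P}+CN^{-\gamma/2}\log^4N.$$

Since $e^{1/8}<\frac87$ and $(\frac87a+b)^2\le2a^2+3b^2$, the first two inequalities in (3.7) follow. □

We can now state the convergence result for (2.3).

**Theorem 3.8.** *Let* (H1)–(H2) *hold, let $Q^N$ be given by Theorem 3.7, and put $\rho_N=N^{2\gamma}/\log^{18}N$. Then every $z^N\in\mathcal O(Q^N,\rho_N)$ satisfies*

$$h_P(z^N)\le CN^{-\gamma}\log^9N,$$

*and every accumulation point of $\{z^N\}$ is a weak Pareto optimal solution of* (2.2).

*Proof.* Problem (2.2) is feasible because $Y$ is compact. Let $\tilde z$ be any feasible point. By (3.7), $\rho_Nh_{Q^N}(\tilde z)^2\le C/\log^2N$. Since $z^N$ is weak Pareto optimal, some component $l=l(N)$ satisfies

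$$F_{Q^N,l}(x^N,y^N)+\rho_Nh_{Q^N}(z^N)^2\le F_{Q^N,l}(\tilde x,\tilde y)+C/\log^2N.\tag{3.8}$$

As $F$ is bounded, $h_{Q^N}(z^N)\le C\rho_N^{-1/2}$. The stated rate now follows from (3.7).

Let $\bar z$ be an accumulation point. Continuity gives $h_P(\bar z)=0$. Pass to a subsequence that converges to $\bar z$ and has constant $l$. Then (3.7) and (3.8) give $F_{P,l}(\bar x,\bar y)\le F_{P,l}(\tilde x,\tilde y)$. Thus no feasible point strictly improves all objectives at $\bar z$. □

## 4 Lower Bounds for Arbitrary Scenarios

The lower bounds have two ingredients. The first is a deterministic follower whose response visits many well-separated points. The second is a family of scenarios that no small rule can balance at all of these points.

Fix $a_1,\dots,a_q\in R^{q-1}$ whose convex hull contains $[-1,1]^{q-1}$. Choose $R_0\ge2$ such that $\|a_j\|_\infty\le R_0-1$ for all $j$, and set

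$$X=[-1,1]^n,\qquad Y=[-R_0,R_0]^m.$$

For real $\sigma\ge2$, let $\|\cdot\|_{C^\sigma}$ be the usual Hölder norm on $X\times Y$. For integer $\sigma$, it is the largest supremum norm of a partial derivative of order at most $\sigma$. We will use the following scaling fact. If $0<r\le1$ and the derivatives of each order $j\le\lfloor\sigma\rfloor+1$ are bounded by $Cr^{\sigma-j}$, then the $C^\sigma$-norm is bounded independently of $r$. This follows by treating increments shorter and longer than $r$ separately.

We call an SMBLP on these boxes *$(\sigma,K)$-regular* if $\Xi$ is finite and, for every $\xi$, the data are $C^\infty$ with $C^\sigma$-norms at most $K$ and the lower-level objectives are convex on $Y$. Such a program satisfies (H1)–(H2).

**Definition 4.1.** Let $\mu,t\in(0,1]$ and let $k$ be a power of two. Functions $\bar f_1,\dots,\bar f_q$ of $(x,y)$, of class $C^\infty$, form a *$(\mu,t,k)$-frame* with bound $K_0$ if the following conditions hold.

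(B1) For all $j$, $\|\bar f_j\|_{C^\sigma}\le K_0$ and $\nabla_y^2\bar f_j\succeq\frac\mu4I$ on $X\times Y$.

(B2) For every $(x,\lambda)\in X\times\Lambda$, the gradient $\sum_j\lambda_j\nabla_y\bar f_j(x,\cdot)$ vanishes at a point $y(x,\lambda)$ with $\|y(x,\lambda)\|_\infty\le R_0-1$.

(B3) The derivative $\zeta:=\partial\bar f_j/\partial y_m$ does not depend on $j$, and $|\zeta|\ge\mu$ at every point of $X\times Y$ with $|y_m|=R_0$.

(B4) There are pairs $(x^a,\lambda^a)$, $a=0,\dots,k$, such that the points $o^a:=(x^a,y(x^a,\lambda^a))$ have mutual distances at least $4t$.

The next lemma turns a frame into a hard program. It uses the classical Hadamard matrix bound of discrepancy theory; see [20].

**Lemma 4.2.** *Let a $(\mu,t,k)$-frame and a number $0<\omega\le\mu/8$ be given. Then there is a $(\sigma,C)$-regular SMBLP with the following property. Suppose that $Q$ is either a weighted rule of size $N\le k/2$ or an equal-weight rule of size $N\le k/(2\omega)$. Then*

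$$h_P(z)\ge c\,t^{2\sigma-2}\,\omega^2/k\qquad\text{for all }\rho>0\text{ and all }z\in\mathcal O(Q,\rho).\tag{4.1}$$

*Proof.* (i) We construct the program. Let $H$ be a $k\times k$ matrix with entries $\pm1$ and $H^TH=kI$. Fix a $C^\infty$ function $\beta(x,y)$ that equals $y_m$ near the closed unit ball and is supported in the open ball of radius $2$.

Let $\Xi=\{0,\dots,k\}$, with $P(\{i\})=\omega/k$ for $i\ge1$ and $P(\{0\})=1-\omega$. Put $\psi_0=0$ and, for $i\ge1$,

$$\psi_i(x,y):=\frac12\|y\|^2+(R_0+1)y_m+\kappa t^\sigma\sum_{a=1}^kH_{ai}\,\beta\Big(\frac{(x,y)-o^a}{t}\Big).$$

Here $\kappa\in(0,1)$ is a small constant. The summands have disjoint supports by (B4). Hence $\|\psi_i\|_{C^\sigma}\le C$ and, for small $\kappa$, $0\preceq\nabla_y^2\psi_i\preceq2I$. Define

$$f_j(x,y,i):=\bar f_j(x,y)+\psi_i(x,y)-\mathbf E[\psi_\xi(x,y)].$$

The expectation of $f_j$ is $\bar f_j$. Its Hessian in $y$ is at least $(\mu/4-2\omega)I\succeq0$.

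Let every component of $F$ be $-\epsilon\,\zeta(x,y)^2$, where $\epsilon>0$ is small enough to make the $C^\sigma$-norm at most one. The value of $\epsilon$ plays no further role.

(ii) We find a point that is feasible for $Q$ and at which $|\zeta|$ is large. Put

$$\eta_i:=Q(\{i\})-\frac\omega k\quad(1\le i\le k),\qquad\tau:=\sum_{i=1}^k\eta_i,\qquad\delta:=\max\{|\zeta(x,y)|:z\in Z,\ h_Q(z)=0\}.$$

A weighted rule of the stated size misses at least $k/2$ of the scenarios $1,\dots,k$. For an equal-weight rule, $Q(\{i\})$ is either zero or at least $1/N\ge2\omega/k$. In both cases $\|\eta\|\ge\omega/\sqrt{2k}$. Since $\|H\eta\|^2=k\|\eta\|^2$, we obtain

$$\max_a|(H\eta)_a|\ge\omega/\sqrt{2k}.\tag{4.2}$$

We claim that

$$\delta\ge c\,t^{\sigma-1}\omega/\sqrt k.\tag{4.3}$$

This is immediate if $\delta>\kappa\mu t$, so assume $\delta\le\kappa\mu t$. By construction,

$$g_Q-g_P=\tau\big(y+(R_0+1)\mathbf e_m\big)+\nu(x,y),$$

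where

$$\nu(x,y)=\kappa t^{\sigma-1}\sum_{a=1}^k(H\eta)_a\,(\nabla_y\beta)\Big(\frac{(x,y)-o^a}{t}\Big).$$

As $\sum_i|\eta_i|\le|\tau|+2\omega$, we have $\|\nu\|\le C_1\kappa t(|\tau|+2\omega)$, with $C_1$ independent of $\kappa$.

Let $y^a$ minimize $\ell_Q(x^a,\cdot,\lambda^a)$ over $Y$. Then $|\zeta(x^a,y^a)|\le\delta<\mu$, so (B3) gives $|y_m^a|<R_0$. The last component of $g_Q$ therefore vanishes at this point, while that of $g_P$ equals $\zeta$. Hence

$$\big|\tau(y_m^a+R_0+1)+\nu_m(x^a,y^a)\big|\le\delta.\tag{4.4}$$

The factor multiplying $\tau$ lies in $[1,2R_0+1]$. If $C_1\kappa\le\frac12$, then (4.4) gives $|\tau|\le2\delta+4C_1\kappa t\omega$. Consequently $\|g_Q-g_P\|\le C_2\kappa\mu t$ on $Z$, with $C_2$ independent of $\kappa$.

Write $\bar y^a=y(x^a,\lambda^a)$. By (B1), (B2) and the optimality of $y^a$,

$$\frac\mu4\|y^a-\bar y^a\|^2\le g_P^T(y^a-\bar y^a)\le(g_P-g_Q)^T(y^a-\bar y^a),$$

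where the gradients are evaluated at $(x^a,y^a,\lambda^a)$. We fix $\kappa$ so that also $4C_2\kappa\le1$. Then $\|y^a-\bar y^a\|\le t$ for every $a$.

It follows that $\nu(x^0,y^0)=0$, so (4.4) with $a=0$ yields $|\tau|\le\delta$. For $a\ge1$, we have $\nu_m(x^a,y^a)=\kappa t^{\sigma-1}(H\eta)_a$, and (4.4) yields

$$\kappa t^{\sigma-1}|(H\eta)_a|\le(2R_0+2)\delta.$$

Together with (4.2), this proves (4.3).

(iii) Let $z\in\mathcal O(Q,\rho)$. All objectives in (2.3) coincide, so $z$ minimizes $-\epsilon\zeta^2+\rho h_Q^2$ over $Z$. Comparison with a point attaining $\delta$ shows that $|\zeta(x,y)|\ge\delta$. In particular, $\|g_P(z)\|\ge\delta>0$.

By (B2), the point $y(x,\lambda)-g_P(z)/\|g_P(z)\|$ belongs to $Y$. Monotonicity of the gradient gives $g_P(z)^T(y-y(x,\lambda))\ge0$. Thus $G_P(z)\ge\|g_P(z)\|\ge\delta$, and (4.1) follows from (3.2) and (4.3). □

Our frames are built from terms of the form $\frac12\|w-\phi(u)\|^2$. Suppose that $0<r\le1$, that $\|\phi\|_\infty\le1$, and that the derivatives of $\phi$ of each order $j\le\lfloor\sigma\rfloor+1$ are bounded by $Cr^{-j}$. For $\|w\|_\infty\le R_0$, the second derivative of such a term in a direction $(\dot u,\dot w)$ is

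$$\|\dot w-\nabla\phi\,\dot u\|^2-(w-\phi)^T\nabla^2\phi[\dot u,\dot u]\ \ge\ \tfrac12\|\dot w\|^2-C_0r^{-2}\|\dot u\|^2,\tag{4.5}$$

where $C_0\ge1$ does not depend on $r$.

**Theorem 4.3.** *Let $\sigma\ge2$. Consider either weighted rules or, provided that $D\ge2d$, equal-weight rules. There are constants $K,c>0$ such that, for every sufficiently large $N$, some $(\sigma,K)$-regular SMBLP satisfies*

$$h_P(z)\ge c\,N^{-1-(\sigma-1)(\gamma-1)}$$

*for every rule $Q$ of the given type and size $N$, every $\rho>0$ and every $z\in\mathcal O(Q,\rho)$. For $\sigma=2$, the bound is $cN^{-\gamma}$.*

*Proof.* Write $y=(v,w)\in R^{q-1}\times R^{D-d}$ and $u=(x,v)\in R^d$. For a $C^\infty$ map $\phi:R^d\to[-1,1]^{D-d}$ and a scale $r$ as in (4.5), put

$$\mu:=\frac{r^\sigma}{4C_0},\qquad\bar f_j(x,y):=\frac12\|v-a_j\|^2+\frac\mu2\|w-\phi(u)\|^2.$$

The scaling fact and (4.5) give (B1), with $K_0$ independent of $r$. Condition (B2) holds with $v=\sum_j\lambda_ja_j$ and $w=\phi(u)$. Condition (B3) holds because $\zeta=\mu(y_m-\phi_{D-d}(u))$.

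Every point $(u,\phi(u))$ with $u\in[-1,1]^d$ has the form $(x,y(x,\lambda))$. To obtain (B4), it remains to find separated points on this graph.

(i) For weighted rules, take $\phi=0$ and $r=1$. Let $k\in[2N,4N)$ be a power of two, and put $t=\frac14(4N)^{-1/d}$. A grid of mesh $4t$ in $[0,1]^d$ gives (B4). Lemma 4.2 with $\omega=\mu/8$ yields $h_P(z)\ge cN^{-1-2(\sigma-1)/d}$, as required.

(ii) For equal-weight rules, we make the graph fill a region of $R^D$ at a prescribed resolution. Put

$$t_0:=N^{-\theta/D},\qquad r:=t_0^{(D-d)/d}.$$

Since $D\ge2d$, we have $r\le t_0$. The definition of $\theta$ gives

$$rt_0=N^{-\theta/d},\qquad r^2=N^{\theta-1}.\tag{4.6}$$

Let $T=\lceil t_0/r\rceil$, so that $T^d\le2^dt_0^{-(D-2d)}$. Choose labels $b_J\in[0,1]^{D-2d}$ for $J\in\mathbb Z^d$ that depend only on $J$ modulo $T$, and such that different residue classes have labels at distance at least $2^{-d}t_0$. If $D>2d$, a grid of this mesh has enough points. If $D=2d$, then $T=1$ and no labels are needed.

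Fix a $C^\infty$ function $\varphi:R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals one on $[-\frac14,\frac14]^d$. Define

$$\phi(u):=\sum_{J\in\mathbb Z^d}\varphi(u/r-J)\,\big(u/r-J,\ b_J\big).$$

The supports are disjoint, so $\phi$ satisfies the required bounds. Its graph over $[-1,1]^d$ contains the points

$$\big(r(J+s),\ s,\ b_J\big),\qquad\|J\|_\infty\le\frac1{2r},\quad s\in t_0\mathbb Z^d\cap[-\tfrac14,\tfrac14]^d.$$

There are at least $S:=(8rt_0)^{-d}=8^{-d}N^\theta$ of them.

Any two of these points are at distance at least $2^{-d}t_0$. If their values of $s$ differ, the second block shows this. If their residue classes differ, the third block does. Otherwise their first blocks differ by at least $rT\ge t_0$.

Thus (B4) holds with $t=2^{-d-2}t_0$ and a power of two $k\in[S/4,S/2]$. Take $\omega=\min\{\mu/8,\,k/(2N)\}$. By (4.6) and $\sigma\ge2$, we have $\omega\ge cr^\sigma$. Lemma 4.2 now gives

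$$h_P(z)\ge c\,(rt_0)^{2\sigma-2}\,r^2N^{-\theta}=c\,N^{-1-2(\sigma-1)\theta/d}.$$

Since $2\theta/d=\gamma_e-1$, the proof is complete. □

For $\sigma=2+\varrho$ with $0<\varrho\le1$, these programs satisfy (A1)–(A2) of [15] with a constant bound, and the exponent in Theorem 4.3 tends to $\gamma$ as $\varrho\to0$. For large $\sigma$, that theorem leaves room for faster rates. The next result closes this room for equal weights as $m$ grows.

The construction chains many slowly oscillating responses. Smoothness then restricts only the first link, while the later links are restricted only by convexity. Related recursions appear in Nesterov's Chebyshev–Rosenbrock functions (see [9]) and in regularization paths with exponentially many segments [16].

**Theorem 4.4.** *Let $\sigma\ge2$, and suppose that $L:=\lfloor(m-q+1)/d\rfloor\ge1$. There are constants $K,c>0$ such that, for every sufficiently large $N$, some $(\sigma,K)$-regular SMBLP satisfies*

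$$h_P(z)\ge c\,N^{-1-\frac2{d+2}-\frac{4\sigma-6}{(d+2)L}}$$

*for every equal-weight rule $Q$ of size $N$, every $\rho>0$ and every $z\in\mathcal O(Q,\rho)$.*

*Proof.* Let $b=\lceil N^{1/((d+2)L)}\rceil$, and define $\phi:R^d\to[-1,1]^d$ by $\phi_i(u)=\cos(\pi bu_i)$. Then (4.5) holds with $r=1/b$.

Write $y=(v,\tilde y,w^1,\dots,w^L)$, where $v\in R^{q-1}$, each $w^l\in R^d$, and $\tilde y$ contains the remaining coordinates. Put $w^0=(x,v)$ and

$$\mu_l:=b^{2-\sigma}(4C_0b^2)^{-l}\qquad(0\le l\le L).$$

Define

$$\bar f_j(x,y):=\frac12\|v-a_j\|^2+\frac12\|\tilde y\|^2+\sum_{l=1}^L\frac{\mu_l}2\|w^l-\phi(w^{l-1})\|^2.$$

Since $\mu_l\le b^{-\sigma}$ for $l\ge1$, the $C^\sigma$-norm is bounded independently of $b$. By (4.5), the second derivative in a direction $\dot y$, with $\dot w^0=(0,\dot v)$, is at least

$$\|\dot v\|^2+\|\dot{\tilde y}\|^2+\sum_{l=1}^L\Big(\frac{\mu_l}2\|\dot w^l\|^2-\frac{\mu_{l-1}}4\|\dot w^{l-1}\|^2\Big)\ge\frac{\mu_L}4\|\dot y\|^2.$$

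Hence (B1) holds with $\mu=\mu_L$. Condition (B2) holds with

$$v=\sum_j\lambda_ja_j,\qquad \tilde y=0,\qquad w^l=\phi(w^{l-1})\quad(1\le l\le L).$$

Condition (B3) holds because $\zeta=\mu_L(w^L_d-\phi_d(w^{L-1}))$.

Each coordinate of $\phi$ has period $2/b$. For every point of $[-1,1]^d$, we can therefore fix $b^d$ preimages in $[-1,1)^d$ with mutual distances at least $2/b$. Start from $w^L=0$ and successively choose $w^{L-1},\dots,w^0$ among these preimages. This produces $b^{dL}$ points of the form $(x,y(x,\lambda))$. Two of them differ by at least $2/b$ in the block $w^l$ with the largest index at which they disagree.

Thus (B4) holds with $t=1/(2b)$ and a power of two $k\in[b^{dL}/4,\,b^{dL}/2]$. Since $k/N\ge b^{-2L}/4$, we have

$$\omega:=\min\{\mu/8,\,k/(2N)\}\ge c\,b^{2-\sigma-2L}.$$

Lemma 4.2 gives $h_P(z)\ge c\,b^{6-4\sigma-(d+4)L}$. The conclusion follows from $b\le2N^{1/((d+2)L)}$. □

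**Remark 4.5.** Since $\gamma_e>1+2/(d+2)$, Theorems 3.8 and 4.4 show that, for fixed $\sigma$, the best equal-weight exponent tends to $1+2/(d+2)$ as $m\to\infty$.

It is necessary here that $m$ be large compared with $\sigma$. Suppose that the data have uniformly bounded derivatives up to an integer order $\sigma\ge1+D/2$. In Lemma 3.6, use a uniform net in every step, and give threshold zero to all Taylor coefficients of $\nabla_yf_j$ of degree at most $\sigma-2$ at its points. This changes $k$ and the least admissible $s$ by constant factors. The Taylor remainder is $O(s^{-1/2})$, so (3.6) becomes $E(z)\le C\sqrt{\log M}/M$. Theorems 3.7 and 3.8 then hold for large $N$ with $\gamma=2$.

**Remark 4.6.** Let $\xi$ be real with mean zero, let $f_j=\frac12\|y\|^2-\xi y_m$, and let every component of $F$ be $-y_m^2$. Write $\bar\xi$ for the mean of $Q$. Part (iii) of the proof of Lemma 4.2 shows that $h_P\ge c\min\{\bar\xi^2,1\}$ on $\mathcal O(Q,\rho)$.

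For $\xi=\pm1$, independent sampling therefore leaves an expected gap of at least $c/N$.

Now let $\xi=\sqrt N\,(B-\frac1{2N})$, where $B$ is a Bernoulli variable with mean $\frac1{2N}$. Then $\mathbf E[\xi^2]\le\frac12$, but every equal-weight rule of size $N$ on the two values of $\xi$ has $|\bar\xi|\ge1/(2\sqrt N)$. Under a second-moment bound alone, no equal-weight exponent above one holds uniformly.

## 5 Conclusions

Under (H1)–(H2), with $m\ge q$ and $n+q\ge3$, selected scenarios improve the feasibility rate of the penalty method of [15] by a power of $N$, and this power stays bounded away from zero as the lower-level dimension grows. With weights, the optimal exponent is $1+2/(n+q-1)$. With equal weights and $m\ge n+2q-2$, it is the strictly smaller number $\gamma_e$, whose limit as $m\to\infty$ is not improved by any fixed order of smoothness.

Three questions remain open. For $q\le m<n+2q-2$, we only know that the optimal equal-weight exponent lies in $[\gamma_e,\gamma_w]$. We have not determined the effect of higher smoothness on weighted rules. Finally, the logarithmic factors in the upper bounds have not been optimized.
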